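# An Axiomatic Approach to Strategy-Proof Collective Decision Making Using Possibility Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that choose a possibilistic lottery over a finite set of prizes for a group of agents. Each agent has a binary utility in the sense of Giang and Shenoy and may misreport it. For probabilistic lotteries over three or more prizes, Hylland's theorem implies that no rule is strategy-proof, weakly Pareto efficient and anonymous. We show that in possibility theory such a rule exists on every uncertainty scale, and that no coalition can manipulate it to the strict advantage of all its members. Our main theorem is a converse for densely ordered scales such as $[0,1]$. If a rule has these three properties and is unaffected by renaming or duplicating prizes, then it must maximize the utility of the worst-off agent. Without anonymity, the only alternative is an oligarchy on some interval of the scale. We also show that, with binary utilities and at least three prizes, possibility theory is the only one of the hybrid probability–possibility calculi of Dubois, Pap and Prade in which the three properties are compatible.

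## 1 Introduction

The aim of this paper is to find out which collective decisions can be based on qualitative utilities when those utilities are private information.

Qualitative decision theory is meant for situations in which numerical probabilities and utilities are hard to obtain. Dubois *et al.* [7] axiomatized a pessimistic and an optimistic utility for possibilistic lotteries. Giang and Shenoy [11] combined the two on a binary scale and obtained a close counterpart of the von Neumann–Morgenstern theory. This leaves two questions. Can the qualitative theory accomplish anything that the numerical theory cannot? And will people reveal their qualitative utilities when a joint decision depends on them?

In the numerical theory, truthful revelation comes at a high price. A unanimous rule that nobody can manipulate must let a randomly drawn agent dictate [10, 12], so it can never select a compromise that is nobody's favorite. We show that possibilistic lotteries remove this obstacle, with no restriction on how the agents rank the prizes. Moreover, on a dense scale, incentives determine which compromise is reached. Together with weak efficiency and two symmetry axioms, they imply Rawls's maximin principle. None of the axioms compares the utilities of different agents or expresses a concern for the worst-off.

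The closest result in possibility theory is that of Ben Amor, Essghaier and Fargier [2]. They derive egalitarian aggregation from Pareto unanimity by requiring both the agents and the group to obey the pessimistic axioms, and they take the utilities as known. We assume neither pessimism nor the existence of a collective ranking. Other departures from expected utility are known to help with incentives. Under Leontief preferences, egalitarian rules for private goods [13] and the Nash product rule for budgets [3] are group strategy-proof, and there are positive results for certain quantile utilities [4]. To our knowledge, neither the existence theorem nor the derivation of maximin given here has appeared before.

Section 2 recalls binary utility and the probabilistic impossibility theorem. Section 3 states the axioms and proves the two main theorems. Section 4 compares the uncertainty calculi, works through an example and examines the axioms. Section 5 concludes.

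## 2 Binary Utility and Random Dictatorship

### 2.1 Binary Utility

An *uncertainty scale* is a set $V\subseteq[0,1]$ containing $0$ and $1$. It is *dense* if between any two of its elements there is a third. All levels $r,s,t,\dots$ used with possibilistic lotteries belong to $V$.

Let $X$ be a finite set of at least two prizes. A *lottery* is a map $\pi:X\to V$ with maximum $1$, and $\Pi_X$ is the set of lotteries. We write $\pi(A)=\max_{x\in A}\pi(x)$, and we call $x$ *fully possible* if $\pi(x)=1$.

The binary utility scale is
$$U_V=\{\langle\lambda,\mu\rangle \mid \lambda,\mu\in V,\ \max(\lambda,\mu)=1\}.$$
It is linearly ordered by $\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle$ iff $\lambda\ge\lambda'$ and $\mu\le\mu'$. A *type* is a map $w=\langle\lambda_w,\mu_w\rangle:X\to U_V$ that takes both the top value $\langle1,0\rangle$ and the bottom value $\langle0,1\rangle$. It ranks lotteries by $QU_w(\pi)=\langle G_w(\pi),L_w(\pi)\rangle$, where
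$$G_w(\pi)=\max_{x}\min(\pi(x),\lambda_w(x)),\qquad L_w(\pi)=\max_{x}\min(\pi(x),\mu_w(x)). \tag{1}$$

These are the preferences that Giang and Shenoy [11], working with finite $V$, characterize by total pre-order, qualitative monotonicity, substitutability and continuity. The pair $w(x)$ describes the lottery between the agent's own best and worst prizes that she finds as good as $x$. A type therefore contains no more information than her preference relation.

We call $G_w$ the *gain*, and $\mu_w$ and $L_w$ the *loss*. A lottery with a smaller loss is strictly preferred. The loss of a lottery is at least the loss of each of its fully possible prizes. We will often use the equivalence
$$L_w(\pi)\le t\quad\text{iff}\quad \pi(x)\le t\ \text{ for every } x \text{ with } \mu_w(x)>t. \tag{2}$$
When we specify a type by its losses alone, it is understood that $\lambda_w=0$ where $\mu_w=1$, and $\lambda_w=1$ elsewhere.

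### 2.2 Random Dictatorship

Throughout, $N=\{1,\dots,n\}$ is a set of $n\ge2$ agents, and a *coalition* is a nonempty subset of $N$. The following theorem is due to Hylland [12]. A proof is published in [10].

**Theorem 1** *Let $|X|\ge3$. Let each agent report a function $X\to[0,1]$ that takes the value $0$ somewhere and the value $1$ at exactly one prize, her favorite. Suppose a rule maps the reports to a probability distribution on $X$, no agent can ever raise her expected utility by misreporting, and a common favorite always gets probability $1$. Then the rule draws an agent from a fixed distribution and selects her favorite.*

It follows that no such rule is both anonymous and weakly efficient. Anonymity makes the distribution on agents uniform. Let agent 1 give three prizes the utilities $(1,1-\varepsilon,0)$ and let the others give them $(0,1-\varepsilon,1)$, with $0<\varepsilon<1/n$ and utility $0$ for any other prize. Then everyone strictly prefers the second prize to the chosen lottery.

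## 3 Strategy-Proof Possibilistic Rules

A *profile* on $X$ is a list $u=(u_1,\dots,u_n)$ of types. We abbreviate $QU_{u_i},L_{u_i},\mu_{u_i}$ to $QU_i,L_i,\mu_i$. A *rule* $f$ assigns a lottery $f(u)\in\Pi_X$ to every profile $u$ on every finite set $X$. We consider four axioms.

$C1$ (Strategy-proofness) If $u'$ differs from $u$ only in the type of agent $i$, then $QU_i(f(u))\ge QU_i(f(u'))$.

$C2$ (Weak efficiency) No lottery $\pi$ has $QU_i(\pi)>QU_i(f(u))$ for all $i$.

$C3$ (Anonymity) Permuting the types among the agents does not change $f(u)$.

$C4$ (Invariance) If $\varphi:Y\to X$ is onto, then $f(u_1\circ\varphi,\dots,u_n\circ\varphi)=f(u)\circ\varphi$.

Axiom $C4$ says that renaming prizes, or listing one several times, changes nothing. It is a version of independence of clones [14]. It suits possibility theory, where the possibility of an event does not depend on how many equivalent cases the event contains.

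Comparing $f(u)$ with sure prizes, we see that $C2$ implies the following:
$$\text{for every } x\in X \text{ there is an agent } i \text{ with } L_i(f(u))\le\mu_i(x). \tag{3}$$

A rule is *group strategy-proof* if no coalition can make all its members strictly better off by misreporting. It is *maximin* if $f(u)$ always maximizes $\min_iQU_i(\pi)$ over $\Pi_X$.

Put
$$m(u)=\min_{x\in X}\max_{i\in N}\mu_i(x),$$
and let $M(u)$ be the set of prizes that attain the minimum. Define the rule $R$ by
$$R(u)(x)=\begin{cases}1&\text{if }x\in M(u),\\ m(u)&\text{otherwise.}\end{cases} \tag{4}$$

**Theorem 2** *On every scale $V$, the rule $R$ satisfies $C1$ through $C4$ and is group strategy-proof and maximin. It gives every agent the utility $\langle1,m(u)\rangle$. Every maximin rule $f$ satisfies $f(u)\le R(u)$ pointwise.*

**Proof:** Write $m=m(u)$. By (2), each agent's loss at $R(u)$ is at most $m$. It equals $m$ because her worst prize has possibility at least $m$. Her gain is $1$: if $m<1$ then $\lambda_{u_i}=1$ on $M(u)$, and if $m=1$ then every prize is fully possible.

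Any lottery has a fully possible prize, and some agent has loss at least $m$ there. So the maximin value is $\langle1,m\rangle$ and $R$ is maximin, which implies $C2$. By (2), a lottery attaining this value is at most $m$ outside $M(u)$. Axioms $C3$ and $C4$ are immediate.

Suppose a coalition changes the profile to $u'$ and all its members benefit. Their true losses at $R(u')$ are then below $m$. Their worst prizes have possibility at least $m(u')$, so $m(u')<m$. Take $x\in M(u')$. Each member has true loss below $m$ at $x$, since $x$ is fully possible. Each non-member has loss at most $m(u')<m$ at $x$. This contradicts the definition of $m$. ∎

The possibility left on the rejected prizes acts as a price. An agent who forces a harsher compromise on others makes her own worst prize more possible by the same standard. This resembles the payments in Clarke's mechanism [6], with maximum in place of addition and without money.

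The converse is harder. Binary utilities have many indifferences, so an agent can often change the lottery, and the welfare of the others, at no cost to herself. We need four lemmas. **In all four, $V$ is dense and $f$ satisfies $C1$, $C2$ and $C4$.** The first is a standard consequence of strategy-proofness.

**Lemma 1** *If $u'$ is obtained from $u$ by giving one type $w$ to all members of a coalition, then $L_w(f(u'))\le L_w(f(u))$.*

**Proof:** Change the types one at a time. After each change, the agent concerned has type $w$ and could report her previous type. By $C1$, the change does not increase $L_w$. ∎

In particular, agents who share a type cannot lower their loss by misreporting together.

Let $r<s$. We say that a coalition

- *can be overruled on $(r,s)$* if, in some profile $u$ where its members share a type $w$, we have $f(u)(\{\mu_w<s\})\le r$;
- *prevails on $(r,s)$* if, in every profile $u$ where its members share a type $w$, we have $f(u)(\{\mu_w\le r\})\ge s$.

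The profiles range over all sets of prizes. If a coalition can be overruled on $(r,s)$, then so can each of its members. It can also be overruled on every *subinterval*, that is, on every $(r',s')$ with $r\le r'<s'\le s$.

The next two lemmas follow the pattern of the decisive-set arguments in Arrow's theorem [1].

**Lemma 2** *If $D$ can be overruled on $(r,s)$, then $D\ne N$ and $N\setminus D$ prevails on $(r,s)$.*

**Proof:** Let $u$ be a profile on $X$ in which $D$ has type $d$ and $f(u)(A)\le r$, where $A=\{\mu_d<s\}$. If $D=N$, then (3) at a best prize gives $L_d(f(u))=0$. Hence $f(u)(A)=1$, a contradiction.

Let $u'$ be any profile, on a set $X'$, in which $N\setminus D$ shares a type $w$. Put $B=\{\mu_w\le r\}$. Both $A$ and $B$ are nonempty proper subsets, so
$$Y=\big(A\times(X'\setminus B)\big)\cup\big((X\setminus A)\times B\big)$$
projects onto both $X$ and $X'$. By $C4$ we may regard $u$ and $u'$ as profiles on $Y$. There, $A$ and $B$ are complementary events.

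Let $u''$ give type $d$ to $D$ and type $w$ to $N\setminus D$. By (2) we have $L_w(f(u))\le r$, so $L_w(f(u''))\le r$ by Lemma 1. The fully possible prizes of $f(u'')$ therefore lie in $B$, where $\mu_d\ge s$. Using Lemma 1 again,
$$L_d(f(u'))\ge L_d(f(u''))\ge s.$$
Since $\mu_d<s$ outside $B$, this gives $f(u')(B)\ge s$. ∎

**Lemma 3** *If two disjoint coalitions $D$ and $J$ can each be overruled on $(r,s)$, then $D\cup J$ can be overruled on some subinterval.*

**Proof:** Put $K=N\setminus(D\cup J)$. By Lemma 2, both $K\cup D$ and $K\cup J$ prevail on $(r,s)$.

First, $K$ is not empty. Otherwise choose $r<t<s$, and give $D$ the losses $(0,t,1)$ and $J$ the losses $(1,t,0)$ on three prizes. The first and third prizes both get possibility at least $s$. Everyone's loss then exceeds $t$, contrary to (3).

Suppose $D\cup J$ cannot be overruled on any subinterval. Then, whenever its members share a type $w$,
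$$f(u)(\{\mu_w<t\})\ge t\qquad\text{for all } r<t\le s. \tag{5}$$
Choose $r<t_1<\dots<t_6<s$, and let $u$ be the profile on six prizes with the following losses.

| | $a$ | $a^*$ | $b$ | $b^*$ | $c$ | $c^*$ |
|---|---|---|---|---|---|---|
| $K$ | $0$ | $0$ | $t_2$ | $t_2$ | $t_3$ | $1$ |
| $D$ | $t_5$ | $1$ | $0$ | $0$ | $t_2$ | $t_2$ |
| $J$ | $t_5$ | $t_5$ | $t_6$ | $1$ | $0$ | $0$ |

Let $(S,y,p,p')$ be any one of
$$(K\cup D,\ b,\ t_1,\ s),\qquad (K\cup J,\ a,\ t_1,\ s),\qquad (D\cup J,\ c,\ t_4,\ t_4).$$
In each case, the agents outside $S$ have loss below $p'$ at $y$ and loss $1$ at $y^*$. Let $S$ report the type $w$ with loss $0$ at $y^*$, loss $p$ at $y$ and loss $1$ elsewhere. Then $y^*$ gets possibility at least $p'$. In the first two cases this is because $S$ prevails, and in the third it follows from (5). The agents outside $S$ thus have loss at least $p'$. By (3) at $y$, type $w$ has loss at most $p$. So the lottery is at most $p$ outside $\{y,y^*\}$.

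By Lemma 1 and (2), the same bound holds if $S$ reports any common type whose loss is $0$ on $\{y,y^*\}$ and above $p$ elsewhere. We apply this three times.

- If $K$ reports the type of $D$, the lottery is at most $t_1$ outside $\{b,b^*\}$. The true loss of $K$ is then at most $t_2$.
- If $J$ reports the type of $K$, the lottery is at most $t_1$ outside $\{a,a^*\}$. The true loss of $J$ is then at most $t_5$.
- If $D$ reports the type of $J$, the lottery is at most $t_4$ outside $\{c,c^*\}$. The true loss of $D$ is then at most $t_4$.

By Lemma 1, all three bounds on losses hold at $f(u)$. The first prevents $c$ and $c^*$ from being fully possible, the second $b$ and $b^*$, and the third $a$ and $a^*$. No prize is left, a contradiction. ∎

**Lemma 4** *If no single agent can be overruled on any interval, then $f$ is maximin.*

**Proof:** The hypothesis says that, for every profile $u$ and agent $i$,
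$$f(u)(\{\mu_i<t\})\ge t\qquad\text{for all }t>0. \tag{6}$$
Taking $t=1$ shows that every agent has gain $1$. It remains to bound every loss by $m(u)$. We prove the following statement for $1\le q\le k$, by lexicographic induction on $(k,q)$.

> $P(k,q)$: Let $u$ be a profile, and let $N$ be partitioned into coalitions $N_0,\dots,N_k$, called blocks, each of which shares a type. Index losses by blocks. Suppose that for each $j\in\{1,\dots,q\}$ there is a prize at which $\mu_j$ and all of $\mu_{q+1},\dots,\mu_k$ equal $1$. Then $L_0(f(u))\le m(u)$.

Different blocks may have the same type. When $q=k$ the supposition always holds, so $P(n-1,n-1)$ proves the lemma.

Write $m=m(u)$ and suppose $L_0(f(u))>m$. Fix $x\in M(u)$. Choose $s$ with $m<s<L_0(f(u))$ such that no loss of any prize lies in $(m,s]$. For $j\ge1$ put
$$H_j=\{y\in X\mid\mu_j(y)>m\}=\{y\in X\mid\mu_j(y)>s\}.$$

The set of prizes at which $\mu_{q+1},\dots,\mu_k$ all equal $1$ meets each of $H_1,\dots,H_q$. (This set is $X$ if $q=k$.) Let $Z$ be a minimal subset of it that still meets each of them. By minimality, every $y\in Z$ has an index $j(y)\in\{1,\dots,q\}$ with
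$$H_{j(y)}\cap Z=\{y\}.$$
In particular $x\notin Z$. Also $Z\subseteq H_j$ for $j>q$.

Using $C4$, add a duplicate of every prize. The prize $x$ and the sets $Z$ and $H_j$ remain among the originals. Let $w$ have loss $0$ on $Z$, loss $s$ at $x$, and loss $1$ at every other prize, including all duplicates. Let $u'$ be the profile in which $N_0$ reports $w$, and put $\pi=f(u')$. Note that $m(u')\le s$.

*Step 1: $L_w(\pi)\le s$.*

Suppose not. By (3) at $x$, some block $j\ge1$ has $L_j(\pi)\le m$. By (6) we have $\pi(Z)\ge s$, so $Z\not\subseteq H_j$. Hence $j\le q$. Choose $z\in Z\cap H_j$ and put
$$I=\{j(y)\mid y\in Z\setminus H_j\}.$$
Then $j\notin I$ and $1\le|I|\le q-1$. Moreover $\mu_i(z)\le m$ for all $i\in I$.

Choose $m<r<s$. Let the type $v$ have loss $0$ wherever $\mu_j\le m$, loss $r$ at $z$, and loss $1$ elsewhere. Obtain $u''$ from $u'$ by giving $v$ to every agent outside $N_0$ and outside the blocks indexed by $I$. These agents include $N_j$, and we treat them as one new block. Put $\rho=f(u'')$.

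Since $L_j(\pi)\le m$, we have $L_v(\pi)\le m$. Lemma 1 gives $L_v(\rho)\le m$. Thus $\rho\le m$ on $Z\cap H_j$.

In $u''$ every loss at $z$ is at most $r$, so $m(u'')\le r$. There are $|I|+2$ blocks. Each block other than $N_0$ has loss $1$ at some duplicate, where $N_0$ also has loss $1$. (For the new block, take the duplicate of $z$.) We may therefore apply $P(|I|+1,|I|)$, which precedes $P(k,q)$, with any $N_i$, $i\in I$, listed first and $N_0$ listed last. This gives $L_i(\rho)\le r$ for all $i\in I$. Thus $\rho\le r$ on $Z\setminus H_j$.

Altogether $\rho(Z)\le r<s$, contrary to (6) for the members of $N_0$.

*Step 2: $L_j(\pi)\le s$ for $1\le j\le q$.* There are three cases.

(a) Suppose $q\ge2$. Apply $P(k,q-1)$ to $u'$, with $N_j$ listed first and $N_0,N_{q+1},\dots,N_k$ listed last. Its supposition holds at the duplicates of the prizes supplied by the supposition of $P(k,q)$.

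(b) Suppose $q=1<k$. Let $N_1$ also report $w$. The resulting profile has $k$ blocks, and all its losses at $x$ are at most $s$. By $P(k-1,k-1)$, every reported type has loss at most $s$ at the chosen lottery. Now $w$ has loss $1$ outside $Z\cup\{x\}$, and $N_2$ has loss $1$ on $Z$. So this lottery is at most $s$ outside $\{x\}$, and it gives $N_1$ a true loss of at most $s$. Lemma 1 yields $L_1(\pi)\le s$.

(c) Suppose $q=k=1$ and $L_1(\pi)>s$. Choose $s<t<L_1(\pi)$ and a duplicate $b$ with $\mu_1(b)=0$. Let $N_1$ report loss $0$ at $b$, loss $t$ at $x$ and loss $1$ elsewhere, while $N_0$ reports $w$. Call the chosen lottery $\rho$. By (6) we have $\rho(b)\ge t$, so $L_w(\rho)\ge t>\mu_w(x)$. By (3) at $x$, the type reported by $N_1$ has loss at most $t$. Hence $\rho\le t$ outside $\{b,x\}$, and $L_1(\rho)\le t<L_1(\pi)$. This contradicts Lemma 1.

*Conclusion.* By Step 1, $\pi\le s$ outside $Z\cup\{x\}$. By Step 2, $\pi\le s$ on $Z$, since $\mu_{j(y)}(y)>s$ for $y\in Z$. As $\mu_0(x)\le m$, we get $L_0(\pi)\le s$. Lemma 1 now gives $L_0(f(u))\le s$, contrary to the choice of $s$. ∎

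Call a coalition $O\neq N$ an *oligarchy on $(r,s)$* if $O$ prevails on $(r,s)$, its complement can be overruled there, and no member of $O$ can be overruled on any subinterval. We can now prove the main theorem.

**Theorem 3** *Let $V$ be dense and let $f$ satisfy $C1$, $C2$ and $C4$. Then either $f$ is maximin or there is an oligarchy on some interval, but not both. If $f$ also satisfies $C3$, then it is maximin.*

**Proof:** If no agent can be overruled, Lemma 4 applies. Otherwise let $D$ be maximal among the coalitions that can be overruled on some interval, and let $(r,s)$ be such an interval for $D$. By Lemma 2, $O=N\setminus D$ is nonempty and prevails on $(r,s)$. If some $i\in O$ could be overruled on a subinterval, Lemma 3 applied to $D$ and $\{i\}$ would contradict maximality. So $O$ is an oligarchy.

Now let $O$ be any oligarchy on $(r,s)$, and choose $r<t<s$. Give $O$ the losses $(0,t,1)$ and the others $(1,t,0)$. The first prize gets possibility at least $s$, so the others have loss at least $s>t=m(u)$. Thus $f$ is not maximin. Finally, the agents outside $O$ can be overruled on $(r,s)$ and those inside cannot, which violates $C3$. ∎

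Combining Theorems 2 and 3 gives the following.

**Corollary 1** *On a dense scale, $R$ is the least specific rule satisfying $C1$ through $C4$: every such rule has $f(u)\le R(u)$ for all $u$. In particular, all its fully possible prizes belong to $M(u)$.*

## 4 Probabilistic, Possibilistic or Hybrid Lotteries

Theorems 1 and 2 reach opposite conclusions for two utility theories that have nearly the same axioms. To locate the change, we use the family of Dubois, Pap and Prade [8], which joins the two calculi.

Fix $\alpha\in[0,1]$. If $a,b>\alpha$, put
$$a\oplus b=\min(1,a+b-\alpha),\qquad a\otimes b=\alpha+\frac{(a-\alpha)(b-\alpha)}{1-\alpha}.$$
For all other $a,b\in[0,1]$, put $a\oplus b=\max(a,b)$ and $a\otimes b=\min(a,b)$. The case $\alpha=0$ is probability theory and the case $\alpha=1$ is possibility theory.

For $\alpha<1$, let $h(a)=\max(0,(a-\alpha)/(1-\alpha))$. A lottery is then a map $\pi:X\to[0,1]$ with $\sum_xh(\pi(x))=1$, and a utility level is a pair with $h(\lambda)+h(\mu)=1$. Following the pattern of Weng [15], we define types, the order on pairs and binary utility as in Section 2.1, with $\oplus,\otimes$ replacing $\max,\min$ in (1).

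**Theorem 4** *Fix $n\ge2$ and a set $X$ of at least three prizes. In the calculus with parameter $\alpha$, a rule on $X$ satisfying $C1$, $C2$ and $C3$ exists iff $\alpha=1$.*

**Proof:** For $\alpha=1$ use Theorem 2. Let $\alpha<1$. We have $h(a\otimes b)=h(a)h(b)$ and $h(a\oplus b)=\min(1,h(a)+h(b))$. Applying $h$ to both components of $QU_w(\pi)$ therefore gives $\langle E,1-E\rangle$, where
$$E=\sum_xh(\pi(x))\,h(\lambda_w(x)).$$
Since $h$ is nondecreasing, a lottery with strictly larger $E$ is strictly preferred.

Put $g(0)=0$ and $g(p)=\alpha+(1-\alpha)p$ for $p>0$, so that $h(g(p))=p$. Suppose $f$ satisfies the three axioms. Convert each report $v$ of Theorem 1 into the type $\langle g(v),g(1-v)\rangle$, apply $f$, and apply $h$ to the result. This defines an anonymous probabilistic rule.

A profitable misreport for this rule would be profitable for $f$. If everyone strictly preferred a distribution $p$ to its outcome, then $g\circ p$ would violate $C2$ for $f$. So the rule is strategy-proof and weakly efficient, and in particular it selects a common favorite. This is impossible by Section 2.2. ∎

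**Example:** Two agents have losses $(0,.3,.7,1)$ and $(1,.5,.2,0)$ on prizes $x_1,\dots,x_4$. Then $m(u)=.5$ and $M(u)=\{x_2\}$. If the maximin prize were awarded for sure, agent 2 would report $(1,.9,.2,0)$ and obtain $x_3$, lowering her loss from $.5$ to $.2$. Under $R$, the truthful outcome is $(.5,1,.5,.5)$, and her loss is $.5$. The same lie now produces $(.7,.7,1,.7)$ and raises her loss to $.7$. ∎

In the example, agent 1 also has loss $.5$, although the sure prize $x_2$ would give her only $.3$. The next theorem shows that this cost cannot be avoided under our axioms. It also shows that dominated prizes need never be used. A prize is *undominated* if no other prize is at least as good for all agents and better for one.

**Theorem 5**

*(i) Let $V$ be dense and let $f$ satisfy $C1$ through $C4$. In a profile with at most two distinct types, every agent has utility exactly $\langle1,m(u)\rangle$. Consequently $f$ is not strongly Pareto efficient among lotteries.*

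*(ii) On every scale, some maximin rule satisfying $C1$ through $C4$ gives positive possibility only to undominated prizes.*

**Proof:** (i) By Theorem 3, all gains are $1$ and all losses are at most $m=m(u)$. The proof of that theorem also shows that no agent can be overruled, so (6) holds. Assume $m>0$, and let agents $i$ and $j$ have the two different types. By (6), some prize $y$ has $\mu_j(y)<m$ and $f(u)(y)\ge m$. The definition of $m$ forces $\mu_i(y)\ge m$, so $L_i(f(u))\ge m$.

For the losses $(0,t,1)$ and $(1,0,1)$ with $0<t<1$, both types therefore get $\langle1,t\rangle$. The sure second prize is as good for the first type and better for the second.

(ii) Let $R^*(u)$ equal $R(u)$ on undominated prizes and $0$ elsewhere. Every prize is weakly dominated by an undominated one. Hence $M(u)$ contains an undominated prize, and each agent has an undominated best prize. It follows that $R^*(u)$ is a lottery with all gains $1$ and all losses at most $m=m(u)$. So $R^*$ is maximin and satisfies $C2$ through $C4$.

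For $C1$, let $y$ be an undominated prize with the largest loss for agent $i$, and put $\ell=\mu_i(y)$. Her truthful loss is at most $\min(m,\ell)$. Let her change the profile to $u'$. In $u'$, some undominated $y'$ weakly dominates $y$. Her true loss at $y'$ is at least $\ell$, since otherwise $y'$ would dominate $y$ in $u$. So her loss at $R^*(u')$ is at least $\min(m(u'),\ell)$. If she benefits, then $m(u')<m$. A fully possible prize of $R^*(u')$ then has true loss below $m$ for every agent, a contradiction. ∎

Property (6) is a graded form of the nominating power that Duggan and Schwartz [9] found for set-valued voting rules. Here every agent has that power at every level.

None of the four axioms can be dropped from the derivation of maximin. Take $V=[0,1]$ and $n=2$. Each of the following rules is not maximin and violates only the axiom named.

- $C1$: If all prizes minimizing $\mu_1+\mu_2$ have the same utilities, give them possibility $1$ and the rest $0$. Otherwise use $R$.
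- $C2$: Make every prize fully possible.
- $C3$: Give possibility $1$ to the best prizes of agent 1, and $0$ to the rest.

For $C4$, even invariance under renaming is not enough. Use $R$ unless $|X|=5$. On five prizes, let $\sigma_i$ be the second largest loss of agent $i$, counted with multiplicity. If exactly two prizes have $\mu_i\ge\sigma_i$, raise both of their losses to $1$. Apply $R$ to the modified losses, and let $\tilde m$ be their value of $m$. Finally, for each $i$, cap at $\sigma_i$ the possibility of the prize with $\mu_i>\sigma_i$, if there is one.

Some prize has modified losses at most $\sigma_1$ and $\sigma_2$, so $\tilde m\le\max(\sigma_1,\sigma_2)$ and at most one cap takes effect. The truthful loss of agent $i$ is at most $\min(\tilde m,\sigma_i)$. A report that changes $\tilde m$ to $\tilde m'$ leaves her a loss of at least $\min(\tilde m',\sigma_i)$. To lower her loss she would need $\tilde m'<\tilde m$ and a fully possible prize with $\mu_i<\min(\tilde m,\sigma_i)$. That prize would contradict the definition of $\tilde m$. By the same definition, no lottery lowers the losses of both agents.

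An agent whose truthful loss is $1$ could raise her gain only by exceeding the other agent's cap. No report does this, and any lottery that does it harms the other agent. Thus $C1$ through $C3$ hold. But for the losses $(0,0,0,.2,1)$ and $(1,1,1,0,1)$, agent 2 has loss $1$, while $m(u)=.2$.

## 5 Conclusion

Binary possibilistic utility permits collective choice that is strategy-proof, weakly efficient and anonymous, on every scale. With three or more prizes, expected utility does not, and neither does any hybrid calculus strictly between the two. On a dense scale, adding invariance under renaming and duplication forces the maximin principle. The comparison of agents through their standard lotteries, which that principle needs, is then a consequence of the axioms. This differs from the familiar route to maximin, which starts from comparable utility levels and an equity axiom [5].

Two cases remain open. Theorem 2 covers finite scales, and its proof also works on $[0,1]$ with product in place of minimum in (1). Our proof of Theorem 3 uses both density and the min-based mixture, and we make no claim of uniqueness in either of those cases.
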